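\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\xh}{\widehat{\mathbf{x}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dF}{d_{\mathcal F}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LEAP}{\textnormal{\textsc{Leap}}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dgn}{dgn}

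\title{Learning-Augmented Smooth Integer Programs:\\
Simpler Proofs of the Footprint and Learnability Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algorithm \LEAP{} of He, Xue, Li and Zhou (2026) approximately maximizes a Boolean polynomial with the help of a predicted assignment.
Its authors prove that the loss is at most twice the \emph{error footprint} of the prediction, and they extend this to an end-to-end guarantee for a predictor learned from samples.
We give simpler proofs of both theorems at full strength.
First, the footprint guarantee follows from an exact identity, proved by one summation, in place of an inductive estimate over a tree.
Second, the sample complexity follows from two elementary entropy inequalities, without pseudo-dimension, fat-shattering dimension or covering numbers.
The identity also shows that a threshold rule, which solves no linear program, loses at most one footprint.
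So does \LEAP{} itself when it rounds every coordinate in the order of its decomposition.
\end{abstract}

\section{Introduction}\label{sec:intro}
Hard optimization problems are often solved many times on related inputs, and a model trained on earlier inputs can guess the next solution.
A theory of such guesses has two tasks.
It must bound the harm done by a wrong guess, and it must say how many examples are needed to choose the model.

We consider both tasks for the problem
\[
  \OPT=\max_{\x\in\{0,1\}^n}p(\x),
\]
where \(p\) is a multilinear polynomial.
If \(p\) has fixed degree \(d\) and its degree-\(\ell\) coefficients are \(O(n^{d-\ell})\), this is a \emph{smooth integer program}.
MAX-CUT and MAX-\(k\)-SAT are the standard examples.

\citet{AKK99} approximated dense programs of this kind by decomposing \(p\) recursively, estimating the components from a sample of variables, and rounding the solution of a linear program.
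\citet{BEX24} let an oracle supply the labels of the sample.
\citet{HXLZ26} let the oracle predict every variable.
They bound the loss of their algorithm, \LEAP{}, by a weighted measure of the prediction error, and they show that the oracle can be chosen by empirical risk minimization (ERM).

Their approximation proof propagates error bounds up the decomposition tree by induction.
Their learning proof bounds a pseudo-dimension, passes to the fat-shattering dimension, applies the covering theorem of \citet{MV03}, and then uses Dudley's entropy integral.
This paper is arranged around two questions.
\begin{enumerate}[label=Q\arabic*.]
  \item \emph{Can the error of the linearization be computed outright, so that nothing has to be propagated?}
  \item \emph{Can the sample complexity be obtained directly from the number of prediction patterns?}
\end{enumerate}

\subsection{Framework and Main Results}
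Both answers are yes.
Given a prediction \(\xh\), \LEAP{} replaces \(p\) by an affine surrogate \(q\).
It maximizes \(q\) while keeping certain affine residuals \(r_I\) small, one for each internal non-root node \(I\) of the tree, and then rounds.
The footprint \(\Phi_b\) is the largest total size that an error budget \(b\) allows the residuals.

\begin{theorem}[\citealp{HXLZ26}; informal version of Theorem~\ref{thm:footprint}]
If \(\xh\) is at Hamming distance \(\varepsilon\) from an optimal assignment, the output \(\z\) of \LEAP{} has \(p(\z)\ge\OPT-2\Phi_\varepsilon\).
\end{theorem}

For Q1, we show that
\[
  p(\y)-q(\y)=\sum_I \y_I\,r_I(\y),
\]
where \(\y_I\) is a product of coordinates of \(\y\).
These weights lie in \([0,1]\), so the constraints of the linear program bound \(|p-q|\) at once.

\begin{theorem}[\citealp{HXLZ26}; informal version of Theorem~\ref{thm:learning}]
Let objective values lie in \([0,H]\), and let \(\dF\) be the total VC dimension of the \(n\) coordinates of a predictor class \(\cF\).
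From
\[
  O\bigl((H/\alpha)^2(\dF\log(e\dF)+\log(1/\delta))\bigr)
\]
instances, with probability at least \(1-\delta\), ERM finds a predictor for which the expected loss of \LEAP{} is at most \(2\alpha\) plus twice the best expected footprint in \(\cF\).
\end{theorem}

For Q2, we take the predictor that best fits random signs and reveal its predictions one instance at a time, always choosing the most uncertain instance next.
There are few prediction patterns, so the first few predictions say little about the signs.
For the same reason, they nearly determine all the remaining costs.
The Cauchy--Schwarz inequality combines these two facts.

\subsection{Our Contributions}
The two theorems and the algorithm are due to \citet{HXLZ26}, and we know of no proofs other than theirs.
We contribute the following.
\begin{enumerate}
  \item \emph{A proof of the footprint guarantee without induction.}
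  It covers every decomposition, every rounding order and every admissible budget (Section~\ref{sec:guarantee}).
  The rounding step and the final comparison with the optimum are the same as in the original.

  \item \emph{An elementary proof of the end-to-end guarantee.}
  Beyond basic properties of entropy, it quotes only Sauer's lemma and the textbook Rademacher generalization bound, both of which the original also uses.
  The four steps that connect them there are replaced by a direct argument, given in full (Section~\ref{sec:rademacher}).

  \item \emph{Better constants as a by-product.}
  The identity gives loss at most \(\Phi_\varepsilon\) for a threshold rule and for \LEAP{} with ordered rounding (Section~\ref{sec:slopes}).
  For MAX-\(k\)-SAT, it removes a factor \(2^k\) from the degeneracy bound (Section~\ref{sec:applications}).
\end{enumerate}

\subsection{Roadmap}
Section~\ref{sec:related} records where the ideas come from.
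Section~\ref{sec:approach} answers Q1, Section~\ref{sec:applications} treats two examples, and Section~\ref{sec:learning} answers Q2.
The two main proofs do not use Section~\ref{sec:slopes} or Section~\ref{sec:applications}.

\section{Related Work}\label{sec:related}

\paragraph{Linearizing Boolean Polynomials.}
The recursive decomposition and its level-by-level analysis go back to \citet{AKK99}; see also \citet{FLP16} and \citet{BEX24}.
The quadratic case of our identity is standard.
It appears in \citet[Claim~3.2]{GMM25} and in the warm-up of \citet{HXLZ26}.
In higher degree, \citet{HXLZ26} start from the same one-node equation as we do, but they take absolute values and induct, whereas we sum with weights and cancel.
The rearranged form~\eqref{eq:slope} is a slope expansion in the sense of interval analysis \citep{KN85}.

\paragraph{Lower Bounds and Greedy Rules.}
Maximizing a lower bound that is exact at the current point is the minorize--maximize principle; see \citet{GBVBD13} for its use on binary problems.
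\citet{GMM25} maximize a concave lower bound built from advice.
Comparing a greedy pass with the optimum through hybrid assignments is familiar from dense MAX-CUT \citep{GGR98,MS08}.
Section~\ref{sec:slopes} applies these ideas to the footprint.

\paragraph{Chaining and Information.}
The model of algorithm selection is that of \citet{GR17}.
Our learning proof is a form of chaining.
The classical route for VC classes first bounds covering numbers by random extraction and then chains over nets \citep{Dud78}.
\citet{AAV18} chain with mutual information over metric partitions, and \citet{ZTL22} allow stochastic chains, although their derivation of the VC rate still uses covering numbers.
We get the chain from the pinning, or correlation-rounding, argument \citep{Mon08,RT12}, so no net has to be built or counted.
Conditional variances given a few coordinates also drive the packing bound of \citet{Hau95}.
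Lemma~\ref{lem:entropy}(b) is the well-known level-one, or Chang, inequality; see \citet{IMR14}.

\section{Approach}\label{sec:approach}
We restate the construction of \citet{HXLZ26}, prove its guarantee, and then sharpen it.
Throughout, \(p\) is multilinear, \(\x^*\) is an optimal assignment, \(\xh\in\{0,1\}^n\) is the prediction, and \(\varepsilon=\|\xh-\x^*\|_1\).
Smoothness is not needed.

\subsection{Preliminaries}
\begin{definition}[Decomposition]
A \emph{decomposition} of \(p\) is a finite rooted tree \(\cT\) of tuples over \([n]\), with a polynomial \(p_I\) and a constant \(c_I\) at each node \(I\).
The root is \(\emptyset\), the children of \(I\) have the form \((I,j)\), and
\[
  p_\emptyset=p,\qquad
  p_I(\x)=c_I+\sum_{j\in[n]}x_j\,p_{I,j}(\x)\quad(I\in\cT).
\]
Here \(p_{I,j}=0\) if \((I,j)\notin\cT\), and nodes with constant \(p_I\) are leaves.
\end{definition}

Let \(\cI\) be the set of non-root nodes with nonconstant \(p_I\).
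For \(I=(i_1,\dots,i_t)\), put \(\x_I=x_{i_1}\cdots x_{i_t}\), with \(\x_\emptyset=1\).
One example is the \emph{ordered decomposition}, which at every node factors out of each nonconstant monomial its variable of smallest index.

To \emph{round} \(\y\in[0,1]^n\), visit the coordinates in any order and replace each by a value in \(\{0,1\}\) that maximizes \(p\), holding the others fixed.
Since \(p\) is affine in each coordinate, no step decreases it.

\subsection{A Quadratic Warm-Up}
If \(p\) is quadratic, then \(p(\y)=c+\sum_i y_ip_i(\y)\) with each \(p_i\) affine.
The surrogate is \(q(\y)=c+\sum_i y_ip_i(\xh)\), and so
\[
  p(\y)-q(\y)=\sum_i y_i\bigl(p_i(\y)-p_i(\xh)\bigr).
\]
Each bracket is affine, so a linear program can keep it small, and each weight lies in \([0,1]\).
We will see that a formula with these two properties holds in every degree.

\subsection{Footprint Relaxation and \LEAP{}}
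For \(I\in\cT\), define the affine functions
\[
  q_I(\y)=c_I+\sum_j y_j\,p_{I,j}(\xh),
  \qquad
  r_I(\y)=q_I(\y)-p_I(\xh)=\sum_j(y_j-\widehat x_j)\,p_{I,j}(\xh).
\]
The surrogate is \(q=q_\emptyset\), and \(r_I=0\) at every leaf.
For a budget \(b\ge0\), let \(U_b=\{\uu\in[0,1]^n:\sum_j u_j\le b\}\).
The footprint weights and the error footprint are
\[
  F_j=\sum_{I\in\cI}|p_{I,j}(\xh)|,
  \qquad
  \Phi_b=\Phi_b(\xh)=\max_{\uu\in U_b}\sum_jF_ju_j .
\]
Let \(P_b\) be the set of \(\y\in[0,1]^n\) for which some \(\uu\in U_b\) satisfies
\begin{equation}\label{eq:constraints}
  |r_I(\y)|\le\sum_j|p_{I,j}(\xh)|\,u_j\qquad\text{for all }I\in\cI .
\end{equation}
Maximizing \(q\) over \(P_b\) is a linear program, and \(\xh\) is feasible for it.
Let \(\y_b\) be any maximizer and let \(\z_b\) be its rounding.
\LEAP{} outputs the best of \(\z_0,\dots,\z_n\).

\subsection{Error-Footprint Guarantee}\label{sec:guarantee}

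\begin{lemma}[Residual identity]\label{lem:identity}
For every decomposition of a polynomial \(p\) and every \(\y\in\mathbb R^n\),
\[
  p(\y)-q(\y)=\sum_{I\in\cI}\y_I\,r_I(\y).
\]
\end{lemma}

\begin{proof}
By definition, \(p_I(\y)-q_I(\y)=\sum_jy_j\bigl(p_{I,j}(\y)-p_{I,j}(\xh)\bigr)\).
Multiply by \(\y_I\) and sum over all nodes.
Each non-root node has exactly one parent, so
\[
  \sum_{I\in\cT}\y_I\bigl(p_I(\y)-q_I(\y)\bigr)
  =\sum_{I\in\cT\setminus\{\emptyset\}}\y_I\bigl(p_I(\y)-p_I(\xh)\bigr).
\]
The terms \(\y_Ip_I(\y)\) with \(I\ne\emptyset\) cancel, leaving \(p(\y)-q(\y)=\sum_{I\ne\emptyset}\y_Ir_I(\y)\).
Leaves contribute zero.
\end{proof}

\begin{theorem}[Error-footprint guarantee]\label{thm:footprint}
For any decomposition and any budget \(b\) such that \(\x^*\in P_b\),
\[
  \OPT-p(\z_b)\le\Phi_\varepsilon+\Phi_b .
\]
The output \(\z\) of \LEAP{} satisfies \(p(\z)\ge\OPT-2\Phi_\varepsilon\).
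\end{theorem}

\begin{proof}
On the cube, \(0\le\y_I\le1\).
Lemma~\ref{lem:identity} and the sum of the constraints~\eqref{eq:constraints} therefore give \(|p-q|\le\Phi_b\) on \(P_b\), for every \(b\).
The choice \(u_j=|x_j^*-\widehat x_j|\) shows that \(\x^*\in P_\varepsilon\), by the triangle inequality.
Hence, whenever \(\x^*\in P_b\),
\[
  p(\z_b)\ge p(\y_b)\ge q(\y_b)-\Phi_b\ge q(\x^*)-\Phi_b\ge\OPT-\Phi_\varepsilon-\Phi_b .
\]
For the last claim, take \(b=\varepsilon\), which is one of the budgets that \LEAP{} tries.
\end{proof}

\subsection{Refinement via Slopes}\label{sec:slopes}
Because Lemma~\ref{lem:identity} is exact, we may regroup it by coordinates.
Adding \(r_\emptyset(\y)=q(\y)-p(\xh)\) to both sides gives
\begin{equation}\label{eq:slope}
  p(\y)-p(\xh)=\sum_j(y_j-\widehat x_j)\,s_j(\y),
  \qquad
  s_j(\y)=p_j(\xh)+\sum_{I\in\cI}\y_I\,p_{I,j}(\xh).
\end{equation}
On the cube, the slope \(s_j\) stays in an interval of length \(F_j\).
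Explicitly, with \(\eta_j=1-2\widehat x_j\),
\begin{equation}\label{eq:interval}
  \ell_j\le\eta_js_j(\y)\le\ell_j+F_j,
  \qquad
  \ell_j=\eta_jp_j(\xh)+\sum_{I\in\cI}\min\{0,\eta_jp_{I,j}(\xh)\}.
\end{equation}
Let \(S=\{j:\widehat x_j\ne x_j^*\}\), and note that \(\sum_{j\in S}F_j\le\Phi_\varepsilon\).

\begin{proposition}[Threshold rule]\label{prop:threshold}
For any decomposition, obtain \(\w\) from \(\xh\) by flipping the coordinates with \(\ell_j>0\).
Then \(\OPT-p(\w)\le\sum_{j\in S}F_j\le\Phi_\varepsilon\).
\end{proposition}

\begin{proof}
A flip changes coordinate \(j\) by \(\eta_j\).
Applying \eqref{eq:slope} and~\eqref{eq:interval} at \(\w\) and at \(\x^*\), we get
\[
  p(\w)-p(\xh)\ge\sum_{j:\,\ell_j>0}\ell_j\ge\sum_{j\in S}\ell_j\ge p(\x^*)-p(\xh)-\sum_{j\in S}F_j.\qedhere
\]
\end{proof}

Evaluating the tree from the leaves upward yields all the \(\ell_j\) in \(O(n+|\cT|)\) arithmetic operations.
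The bound is attained for \(p=x_1x_2\) with the ordered decomposition and \(\xh=(0,0)\).

\LEAP{} achieves the same bound if its rounding follows its decomposition.

\begin{proposition}[Budget zero suffices]\label{prop:zero}
Use the ordered decomposition, and round all coordinates, integral or not, in the order \(1,\dots,n\).
Then
\[
  \OPT-p(\z_0)\le\sum_{j\in S}|s_j(\x^*)-s_j(\z_0)|\le\sum_{j\in S}F_j\le\Phi_\varepsilon .
\]
The same holds with \(\z_0\) replaced by the rounding of \(\xh\) itself.
\end{proposition}

\begin{proof}
For the ordered decomposition and any \(\x,\y\),
\begin{equation}\label{eq:hybrid}
  p(\x_{<j},1,\y_{>j})-p(\x_{<j},0,\y_{>j})=\sum_{I\in\cT}\x_I\,p_{I,j}(\y).
\end{equation}
Indeed, a monomial containing variable \(j\) contributes equally to both sides, on the right through the node \(I\) that lists its indices below \(j\).
Other monomials contribute to neither side.

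Let \(\y\) be any point of \(P_0\), such as \(\y_0\) or \(\xh\), and let \(\w\) be its rounding.
All non-root residuals vanish at \(\y\).
Applying Lemma~\ref{lem:identity} to the subtree at a non-root node \(J\) gives \(p_J(\y)=q_J(\y)=p_J(\xh)\).
So, by~\eqref{eq:hybrid}, the objective has slope \(s_j(\w)\) in coordinate \(j\) at the moment when that coordinate is rounded.
Since \(w_j\) is a best choice, \((x_j^*-w_j)s_j(\w)\le0\).
Subtracting~\eqref{eq:slope} at \(\w\) from~\eqref{eq:slope} at \(\x^*\) gives
\[
  \OPT-p(\w)=\sum_j(x_j^*-\widehat x_j)\bigl(s_j(\x^*)-s_j(\w)\bigr)+\sum_j(x_j^*-w_j)s_j(\w).
\]
The second sum is nonpositive, the first is supported on \(S\), and \(|s_j(\x^*)-s_j(\w)|\le F_j\) by~\eqref{eq:interval}.
\end{proof}

\section{Applications}\label{sec:applications}
We apply Proposition~\ref{prop:zero} after a suitable numbering of the variables.
By~\eqref{eq:hybrid}, \(s_j(\x)\) is the gain from raising variable \(j\) from \(0\) to \(1\) when the earlier variables follow \(\x\) and the later ones follow \(\xh\).

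\subsection{MAX-CUT}
Number the vertices so that none has more than \(\dgn(G)\) earlier neighbors, where \(\dgn(G)\) is the degeneracy of the graph.
An earlier neighbor \(i\) of \(j\) contributes \(1-2x_i\) to \(s_j(\x)\), and a later neighbor contributes a constant.
Hence
\[
  p(\z)\ge\OPT-2\dgn(G)\,\varepsilon .
\]
The corresponding loss bound of \citet{HXLZ26}, valid for any rounding order, is \(4\dgn(G)\,\varepsilon\).

\subsection{MAX-\texorpdfstring{\(k\)}{k}-SAT}
Assume that the literals of each clause involve distinct variables.
Let \(o_j\) be the number of clauses in which variable \(j\) occurs together with an earlier variable.
Choose a numbering that minimizes \(\max_jo_j\); the minimum is the degeneracy \(\dgn(\phi)\) of the formula.
A clause containing variable \(j\) contributes to \(s_j\) a value in \(\{0,1\}\) or in \(\{-1,0\}\), according to the sign of the literal.
This value does not depend on \(\x\) if the clause has no earlier variable.
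Hence
\[
  p(\z)\ge\OPT-\sum_{j\in S}o_j\ge\OPT-\dgn(\phi)\,\varepsilon .
\]
The corresponding loss bound of \citet{HXLZ26} is \(2^k\dgn(\phi)\,\varepsilon\).

\section{Learnability of Oracles}\label{sec:learning}
We turn to Q2.
Logarithms are natural, and we make the usual measurability assumptions, as \citet{HXLZ26} do.

\subsection{Empirical Cost Minimization}
Let \(\mathcal D\) be a distribution on a set \(\Pi\) of instances.
An instance \(\pi\) has a multilinear objective \(p_\pi:\{0,1\}^n\to[0,H]\), where \(H>0\), and an optimal assignment \(\x^*(\pi)\).
Fix the decomposition of each instance and all tie-breaking rules; a random seed, if there is one, is treated as part of \(\pi\).

Let \(\cF\) be a class of predictors \(f:\Pi\to\{0,1\}^n\), and let \(d_j\) be the VC dimension of \(\{f_j:f\in\cF\}\).
Put
\[
  \dF=\sum_{j=1}^nd_j,\qquad D=\dF\log(e\dF).
\]
As in the original theorem, \(1\le\dF<\infty\), so that \(1\le D\le\dF^2\).

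Write \(\z_f(\pi)\) for the output of \LEAP{} on \(\pi\) with prediction \(f(\pi)\).
Its cost is \(H-p_\pi(\z_f(\pi))\).
Let \(R(f)\) be the expected cost and \(\widehat R(f)\) the average cost on \(m\) independent draws from \(\mathcal D\).
ERM returns a minimizer of \(\widehat R\).
Finally, with \(\Phi^\pi\) denoting the footprint for \(p_\pi\), let
\[
  \cP(f)=H-R(f),\qquad
  \cP^*=\E_\pi\,p_\pi(\x^*(\pi)),\qquad
  \Lambda_\cF^\Phi=2\inf_{f\in\cF}\E_\pi\,\Phi^\pi_{\|f(\pi)-\x^*(\pi)\|_1}(f(\pi)).
\]

We quote two textbook facts.
Below, \(\xi\) is uniform on \(\{-1,1\}^m\).
\begin{enumerate}[label=(F\arabic*)]
  \item\label{fact:sauer}
  A binary class of VC dimension \(h\) has at most \(\sum_{a\le h}\binom ta\le(et)^h\) patterns on \(t\ge1\) points \citep{Sau72}.
  Multiplying over coordinates, \(\cF\) has at most \((et)^{\dF}\) patterns on \(t\) instances.
  \item\label{fact:rad}
  Let \(\mathcal G\) be a class of functions \(\Pi\to[0,1]\) such that \(\E_\xi\sup_{g\in\mathcal G}\sum_i\xi_ig(\pi_i)\le B\) for all \(\pi_1,\dots,\pi_m\).
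  With probability at least \(1-\delta\) over an i.i.d.\ sample, every \(g\in\mathcal G\) satisfies
  \[
    \E_\pi\,g(\pi)\le\frac1m\sum_{i=1}^mg(\pi_i)+\frac{2B}m+\sqrt{\frac{\log(1/\delta)}{2m}}
  \]
  \citep[Theorem~3.3]{MRT18}.
\end{enumerate}
The work lies in bounding \(B\).
A union bound over the patterns in \ref{fact:sauer} gives only \(B=O(\sqrt{m\dF\log(em)})\), which would put an extra \(\log(H/\alpha)\) into the sample size.

\subsection{Rademacher Bound}\label{sec:rademacher}
We write \(\Ent\) for Shannon entropy and \(\|\cdot\|\) for the Euclidean norm.

\begin{lemma}[Two entropy inequalities]\label{lem:entropy}
Let \(Y\) and \(W\) be functions of \(\xi\), and let \(v=v(Y)\in[0,1]\). Then
\[
  \textup{(a)}\quad\E\bigl(v-\E[v\mid W]\bigr)^2\le\Ent(Y\mid W),
  \qquad\qquad
  \textup{(b)}\quad\E\bigl\|\E[\xi\mid W]\bigr\|^2\le2\Ent(W).
\]
\end{lemma}

\begin{proof}
Fix an event \(A=\{W=w\}\) of positive probability.
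Both claims follow by averaging the bounds below over \(w\).

(a) Given \(A\), let \(y\) be a most likely value of \(Y\), with conditional probability \(\rho\). Then
\[
  \operatorname{Var}(v\mid A)\le\E\bigl[(v-v(y))^2\mid A\bigr]\le1-\rho\le\log(1/\rho)\le\Ent(Y\mid A).
\]

(b) Let \(\mu=\E[\xi\mid A]\). Jensen's inequality on \(A\) gives
\[
  \Pr(A)\,e^{\|\mu\|^2}\le\E\,e^{\langle\mu,\xi\rangle}=\prod_i\cosh\mu_i\le e^{\|\mu\|^2/2},
\]
so \(\|\mu\|^2\le2\log(1/\Pr(A))\).
\end{proof}

\begin{lemma}[Rademacher bound]\label{lem:rademacher}
For any function \(c:\Pi\times\{0,1\}^n\to[0,1]\) and any instances \(\pi_1,\dots,\pi_m\),
\[
  \E_\xi\max_{f\in\cF}\sum_{i=1}^m\xi_i\,c(\pi_i,f(\pi_i))\le23\sqrt{mD}.
\]
\end{lemma}

\begin{proof}
For each \(\xi\), choose a maximizer \(f^\xi\); one exists because there are finitely many patterns.
Put \(Y_i=f^\xi(\pi_i)\) and \(v_i=c(\pi_i,Y_i)\).
We must bound \(\E\langle\xi,v\rangle\).

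Renumber the instances greedily, together with their signs, so that for each \(a\) the index \(i=a\) maximizes \(\Ent(Y_i\mid Y_{<a})\) over \(i\ge a\).
This numbering depends only on the joint law of the \(Y_i\), so it is not random.
For \(1\le t<i\), the chain rule and the fact that conditioning reduces entropy give
\begin{equation}\label{eq:pinning}
  t\,\Ent(Y_i\mid Y_{\le t})\le\sum_{a\le t}\Ent(Y_i\mid Y_{<a})\le\sum_{a\le t}\Ent(Y_a\mid Y_{<a})=\Ent(Y_{\le t}).
\end{equation}

For \(r\ge0\), let \(t_r=4^r\dF^2\), and let \(W_r\) list the first \(\min\{t_r,m\}\) of the \(Y_i\).
By \ref{fact:sauer} and~\eqref{eq:pinning}, for every \(i\),
\begin{equation}\label{eq:two}
  \Ent(W_r)\le\dF\log(et_r)\le2(r+1)D,
  \qquad
  \Ent(Y_i\mid W_r)\le\frac{\Ent(W_r)}{t_r}\le2(r+1)4^{-r}.
\end{equation}
(If \(i\le t_r\), the conditional entropy is zero.)

Let \(M_r=\E[v\mid W_r]\), \(M_{-1}=0\), and \(\Delta_r=M_r-M_{r-1}\).
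Since \(M_r=v\) once \(t_r\ge m\), we have the finite expansion \(v=\sum_r\Delta_r\).
Moreover, \(\Delta_r=\E[v-M_{r-1}\mid W_r]\), so
\[
  \E\|\Delta_r\|^2\le\E\|v-M_{r-1}\|^2\le8(r+1)4^{-r}m.
\]
The last step is trivial for \(r=0\), and it follows from Lemma~\ref{lem:entropy}(a) and~\eqref{eq:two} for \(r\ge1\).
As \(\Delta_r\) is a function of \(W_r\), Cauchy--Schwarz, Lemma~\ref{lem:entropy}(b) and~\eqref{eq:two} yield
\[
  \E\langle\xi,\Delta_r\rangle
  =\E\bigl\langle\E[\xi\mid W_r],\Delta_r\bigr\rangle
  \le\sqrt{4(r+1)D}\,\sqrt{8(r+1)4^{-r}m}
  =(r+1)2^{-r}\sqrt{32mD}.
\]
Now sum over \(r\), using \(\sum_{r\ge0}(r+1)2^{-r}=4\) and \(4\sqrt{32}<23\).
\end{proof}

\subsection{End-to-End Learnability Guarantee}

\begin{theorem}[End-to-end guarantee]\label{thm:learning}
Let \(\alpha>0\) and \(\delta\in(0,1]\), and suppose that
\[
  m\ge48^2\Bigl(\frac H\alpha\Bigr)^2\Bigl(\dF\log(e\dF)+\log\frac1\delta\Bigr).
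\]
With probability at least \(1-\delta\), every minimizer \(\hat f\) of \(\widehat R\) over \(\cF\) satisfies
\[
  R(\hat f)\le\inf_{f\in\cF}R(f)+2\alpha
  \qquad\text{and}\qquad
  \cP(\hat f)\ge\cP^*-\Lambda_\cF^\Phi-2\alpha .
\]
\end{theorem}

\begin{proof}
The cost divided by \(H\) has the form \(g_f(\pi)=c(\pi,f(\pi))\) with \(c\in[0,1]\).
Fix \(f^\circ\in\cF\) with \(R(f^\circ)\le\inf_fR(f)+\alpha\).
Apply \ref{fact:rad} twice, each time with \(\delta/2\).
For the class \(\{g_f:f\in\cF\}\), Lemma~\ref{lem:rademacher} gives \(B=23\sqrt{mD}\); for the single function \(1-g_{f^\circ}\), we have \(B=0\).
Since \(\widehat R(\hat f)\le\widehat R(f^\circ)\), with probability at least \(1-\delta\),
\[
  R(\hat f)-R(f^\circ)
  \le H\,\frac{46\sqrt D+\sqrt{2\log(2/\delta)}}{\sqrt m}
  \le48H\sqrt{\frac{D+\log(1/\delta)}m}\le\alpha .
\]
This proves the first claim, which is equivalent to \(\cP(\hat f)\ge\sup_f\cP(f)-2\alpha\).
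Averaging Theorem~\ref{thm:footprint} over \(\pi\) and optimizing over \(f\) gives \(\sup_f\cP(f)\ge\cP^*-\Lambda_\cF^\Phi\), and the second claim follows.
\end{proof}

The first claim uses only that the cost is a bounded function of the instance and the prediction.
For the algorithms of Propositions~\ref{prop:threshold} and~\ref{prop:zero}, the theorem therefore holds with \(\Lambda_\cF^\Phi/2\) in place of \(\Lambda_\cF^\Phi\).

\section{Concluding Remarks}\label{sec:conclusion}
The footprint guarantee holds because the objective and its surrogate differ by a combination of the constrained residuals with weights in \([0,1]\).
The learning guarantee holds because a few well-chosen predictions nearly determine the rest.
We have bypassed the pseudo-dimension bound of \citet{HXLZ26} rather than reproved it, and we have not revisited their LP-duality refinement or their hardness result.

Propositions~\ref{prop:threshold} and~\ref{prop:zero} show that the footprint bound can be met without linear programming.
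Positive budgets may still give better solutions on particular instances.
It would be interesting to find a natural family on which they provably do.

\end{document}
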